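\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence of Homotopy-SGD\\ for Residual Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy-SGD (H-SGD) runs stochastic gradient descent on a sequence of problems that leads from an easy one to a non-convex target. Its existing analysis assumes that a suitable sequence is given, and leaves open whether the minimizer reached is global. We construct such a sequence for deep networks and prove global convergence. The targets are residual networks of any depth and width, with tanh, erf or clipped activations and weights in general position. Any such architecture meets this condition after an inverse-polynomial random perturbation of its weights. Our homotopy only reweights the inputs, does not depend on the target, and starts from a convex problem. From a data-independent initialization, H-SGD with projections and one pruning step recovers all the weights in polynomially many iterations. The rate is linear, up to the usual floor caused by label noise. If three input features have polynomial tails, the method runs in polynomial time on ordinary i.i.d.\ examples. Three is the exact threshold: if one-way functions exist, no polynomial-time algorithm learns the same class, with the clipped activation, when only two features have such tails.
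\end{abstract}

\section{Introduction}

We study the regression problem
\begin{equation}\label{eq:problem}
\min_\theta\ \Big\{ f(\theta):=\tfrac12\,\E_{x\sim P}\big[(N_\theta(x)-y)^2\big]\Big\},
\end{equation}
where $N_\theta:\R^d\to\R$ is a deep neural network and the label $y$ is a noisy value of an unknown network $N_{\theta^*}$ at $x$. Stochastic gradient descent (SGD) draws a fresh example $(x,y)$ in each iteration and sets
\begin{equation}\label{eq:sgd}
\theta\ \leftarrow\ \Pi_\Theta\big(\theta-\alpha\,(N_\theta(x)-y)\,\nabla N_\theta(x)\big).
\end{equation}
Here $\alpha$ is the step-size, $\Pi_\Theta$ is the projection onto a closed convex set $\Theta$, and gradients are always taken with respect to $\theta$.

A homotopy method embeds $f$ in a family $f(\cdot,\lambda)$, $\lambda\in[0,1]$, with $f(\cdot,0)$ easy and $f(\cdot,1)=f$. It then solves members of the family in turn, each from the solution of the previous one. \citet{gargiani} analyze this scheme with SGD as the inner solver. They show that it tracks a branch of minimizers, provided that an approximate solution for $\lambda=0$ is available and a local Polyak--\L{}ojasiewicz (PL) inequality holds along the branch. They note that these hypotheses cannot be checked in their multi-layer experiment, and they leave two questions open. How should the homotopy be designed? How good is the solution that it tracks?

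For deep networks these questions are tied to a basic problem of learning theory, because a homotopy that reaches $\theta^*$ in polynomial time is an efficient learning algorithm. Such algorithms are known for non-degenerate networks with one hidden layer. With more layers, learning can be cryptographically hard even for Gaussian inputs and randomly perturbed weights \citep{dsv1}.

We answer both questions for residual networks with saturating activations, at every depth. Section~\ref{sec:method} describes the homotopy and earlier work. The results are the following.
\begin{enumerate}
\item In Section~\ref{sec:analysis} we prove that H-SGD converges linearly to the true weights $\theta^*$ (Theorem~\ref{thm:main}). All constants are polynomial in the size of the network, including its depth. The method needs no warm start and is not told the wiring of the network. The local PL inequality is proved, not assumed. When three features have polynomial tails, as under a product Cauchy or Student distribution, the homotopy can be implemented by discarding examples. This gives a polynomial-time algorithm that uses no queries (Corollary~\ref{cor:pac}).
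\item In Section~\ref{sec:lower} we prove a matching cryptographic lower bound (Theorem~\ref{thm:hard}). Two heavy-tailed features do not suffice, and the exponent of our sample complexity has the right dependence on the tails. The same bound separates H-SGD from SGD on the target problem.
\end{enumerate}
To our knowledge, this is the first polynomial-time guarantee, for any algorithm, for recovering the weights of generic residual networks of unbounded depth from noisy random examples.

\section{Homotopy-SGD for Residual Networks}\label{sec:method}

\noindent\textbf{Networks.}
The activation $\phi$ is $\tanh$, $\operatorname{erf}$, or $\clip(z)=\max(-1,\min(1,z))$, with the convention $\clip'(\pm1)=0$. The logistic function and ReLU6 are affine transforms of these. A network with $M$ neurons has parameters $\theta=(a,c,c_0,W,b,A)$. Here $W\in\R^{M\times d}$ has rows $w_j$, and $A\in\R^{M\times M}$ has zero diagonal. For a given $L\ge1$ it computes
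\begin{equation}\label{eq:net}
z^0=Wx+b,\qquad z^{r+1}=Wx+b+A\phi(z^r),\qquad N_\theta(x)=\ip{c}{x}+c_0+\ip{a}{\phi(z^L)}.
\end{equation}
If $A$ is supported on an acyclic graph and $L\ge M$, this is the feedforward network on that graph, and it does not depend on $L$. In particular, \eqref{eq:net} contains every residual network
\begin{equation}\label{eq:resnet}
h_0=Ex,\qquad h_\ell=h_{\ell-1}+U_\ell\,\phi(V_\ell h_{\ell-1}+b_\ell),\qquad \text{output }\ip{o}{h_{\rm last}}.
\end{equation}
Indeed, let $v_j$ and $u_j$ be the row of $V_\ell$ and the column of $U_\ell$ that belong to neuron $j$. Then $w_j=E^\top v_j$, $a_j=\ip{o}{u_j}$ and $c=E^\top o$. Moreover $A_{jl}=\ip{v_j}{u_l}$ if $l$ lies in an earlier block than $j$, and $A_{jl}=0$ otherwise. Our upper bounds also allow cycles in $A$.

\medskip\noindent\textbf{The homotopy map.}
An integer $K\ge10$ bounds the size and the degeneracy of the problem (Section~\ref{sec:assumptions}). Put
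\[
T=K^6,\qquad \eta=K^{-C_1},\qquad R=K^{C_2},
\]
where $C_1$ and $C_2$ are absolute integer constants. First $C_1$ is chosen large enough, and then $C_2$. Shift the lattices $\eta\mathbb Z$ and $K^{-7}\mathbb Z$ uniformly at random. Let $\tau_0<\dots<\tau_m$ be the points of the first in $[-T,T]$, and let $S$ be the set of points of the second in $[-3K^3,3K^3]$. The intervals $I_i=[\tau_{i-1},\tau_i]$ are called \emph{cells}.

Write $x=(x',x'')$ with $x'=(x_1,x_2,x_3)$. Let $\bar P$ be the law of $x''$ under $P$, conditioned on $|x''|_\infty\le K$. We define three input distributions. In each of them $x''\sim\bar P$, and independently $x'$ is uniform on a box. With $J(u)=[u-1,u+1]$, the boxes are
\[
\begin{array}{lll}
Q_0: & J(R)\times J(R\tau_i)\times J(0), & i\text{ uniform in }\{0,\dots,m\},\\[2pt]
Q_1: & J(R)\times[-RT,RT]\times J(0), &\\[2pt]
Q_2: & J(R)\times[-RT,RT]\times J(Rs), & s\text{ uniform in }S.
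\end{array}
\]
The set of inputs with $x'\in J(R)\times[-RT,RT]\times J(Rs)$ and $|x''|_\infty\le K$ is called \emph{tube $s$}. Let $P_\lambda$ be the piecewise linear path of mixtures that passes through $Q_0,Q_1,Q_2,P$ at $\lambda=0,\frac13,\frac23,1$, and set
\begin{equation}\label{eq:homotopy}
f(\theta,\lambda)=\tfrac12\,\E_{x\sim P_\lambda}\big[(N_\theta(x)-y)^2\big]\in[0,\infty].
\end{equation}
The law of $y$ given $x$ is never changed, so $\theta^*$ is a global minimizer for every $\lambda$.

\medskip\noindent\textbf{The algorithm.}
Algorithm~\ref{alg} is H-SGD for \eqref{eq:homotopy} with three additions. The hidden weights are frozen at $\lambda=0$, which makes that problem convex. Small neurons are pruned once. The later iterates are projected.

Let $\varsigma_j$ be the sign of $a_j$ at the time of pruning. Let $\mathcal B$ be the box defined by
\[
w_{j2}\ge1/K,\qquad \varsigma_ja_j\ge1/K,\qquad |b_j|\le2K^2\qquad\text{for all }j,
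\]
and by the requirement that all entries of $a,c,c_0,W,A$ lie in $[-K,K]$.

\begin{algorithm}
\caption{H-SGD for residual networks}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $K$, $L$, a step-size $\alpha\le R^{-16}$, a number of iterations $k$
\State \textbf{initialization:} one neuron for each cell $I_i$, with $w_i=(-\frac{\tau_{i-1}+\tau_i}{2},1,0,\dots,0)$; all other parameters zero
\State ($\lambda=0$) run $R^{24}$ steps on $Q_0$ with step-size $R^{-16}$, updating only $(a,c,c_0)$
\State delete all neurons with $|a_i|<1/(2K)$
\State $\Theta_1\gets\{\theta\in\mathcal B:\ A=0,\text{ and }-w_{j1}/w_{j2}\text{ lies in the cell of neuron }j\text{ for all }j\}$
\State ($\lambda=\frac13$) run $R^{24}$ steps on $Q_1$ with step-size $R^{-16}$ and $\Theta=\Theta_1$; let $\hat W$ be the final $W$
\State $\Theta_2\gets\{\theta\in\mathcal B:\ |W_{ji}-\hat W_{ji}|\le1/R\text{ for all }j,i\}$
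\State ($\lambda=\frac23$) run $k$ steps on $Q_2$ with step-size $\alpha$ and $\Theta=\Theta_2$
\State \textbf{output:} the last iterate $\theta_k$
\end{algorithmic}
\end{algorithm}

Each projected stage starts from the projection of the current iterate, and the algorithm aborts if $\Theta_1$ is empty. Both $\Theta_1$ and $\Theta_2$ are products of intervals and planar polygons. An iteration therefore costs $K^{O(1)}$ arithmetic operations and evaluations of $\phi$ and $\phi'$. The last homotopy step, to $\lambda=1$, needs no iterations, because the problem at $\lambda=\frac23$ already determines $\theta^*$.

The design has a simple geometric explanation. Near the point $x'=R(1,t,s)$, neuron $j$ is saturated unless $(t,s)$ is very close to the line $w_{j1}+tw_{j2}+sw_{j3}=0$. A tube crosses these lines one at a time. On a tube, the deep network therefore acts as a network with one hidden layer, in which the other neurons only shift the bias of neuron $j$. The distribution $Q_0$ locates the crossings, and $Q_1$ fits this shallow network. Now take two neighboring tubes that pass on opposite sides of the point where lines $j$ and $l$ meet. Between them the bias of neuron $j$ changes by $\pm2A_{jl}$. Thus $Q_2$ exposes each coupling directly, however deep in the network it lies, and errors do not compound from layer to layer.

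\subsection{Related Work}

\noindent\textbf{Graduated Optimization and Curricula.}
Like \citet{gargiani}, \citet{hazan} assume that the intermediate problems are well behaved along a path of minimizers. Guarantees without such an assumption exist for specific shallow models, including tensor PCA \citep{anandkumar} and single-index models \citep{damian}. The view of a curriculum as a continuation method that reweights the examples is due to \citet{bengio}. Its benefit has been proved for parities \citep{cornacchia}. \citet{medvedev} give target-independent training distributions for parities and juntas. They also treat all circuits, using a distribution that encodes the target and a network built to decode it.

\medskip\noindent\textbf{Learning Networks from Random Examples.}
Non-degenerate networks with one hidden layer can be learned in polynomial time \citep{janzamin,zhong,awasthi}. For deeper networks, the algorithm of \citet{ckm1} is exponential in the size of the network, and that of \citet{dsv2} needs random weights, constant depth and constant accuracy to run in polynomial time. \citet{goel} recover the lowest layer of networks with high thresholds. \citet{daniely26} reaches polynomial depth for hierarchical models in which the intermediate concepts are themselves given as labels. \citet{ren} treat the random hierarchy model. We use a single real label and recover all the weights, at the price of skip connections and heavy tails.

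\medskip\noindent\textbf{Reconstruction from Queries.}
Generic deep tanh networks are determined by the function they compute \citep{fefferman}, and \citet{fiedler} work towards a stable reconstruction. Polynomial-time query algorithms are known for ReLU networks with two and three layers \citep{ckm2,granot}; see \citet{tang} for a class of deep polynomial networks. We borrow two ideas from this literature. One is to locate neurons by scanning a line, as in \citet{ckm2}. The other is to read the weight between two neurons from the place where their boundaries meet \citep{rolnick,carlini}. Those two papers follow bent ReLU boundaries with adaptive, high-precision queries. In our setting the boundaries are nearly straight, so noisy non-adaptive examples suffice. Our one-neuron estimate uses monotonicity of the activation, as in \citet{kakade} and \citet{yehudai}.

\section{Theoretical Analysis}\label{sec:analysis}

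We state the assumptions in Section~\ref{sec:assumptions} and three preliminary lemmas in Section~\ref{sec:prelim}. Section~\ref{sec:tracking} shows that each stage ends in the basin of the next, and Section~\ref{sec:rate} gives the convergence rate. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm. The notation $X\lesssim Y$ means $X\le K^CY$ for an absolute constant $C$ that does not depend on $C_1$ or $C_2$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[general position]\label{ass:net}
The target $\theta^*$ has $M\le K$ neurons, $3\le d\le K$, and $L\le K$. All entries of $\theta^*$ lie in $[-K,K]$, and $|a_j^*|\ge1/K$ for all $j$. Every minor of order one, two or three of the first three columns of $W^*$ has absolute value at least $1/K$.
\end{assumption}

The couplings $A^*$ are only required to be bounded. In particular, the Lipschitz constant of the target may be exponential in its depth. The learner need not know $M$, and for a feedforward target it can take $L=K$. The assumption holds in the sense of smoothed analysis.

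\begin{proposition}\label{prop:smooth}
Take any network \eqref{eq:resnet} with input dimension $d\ge3$, residual width $D\ge3$, $M$ neurons, and parameters bounded by $B\ge1$. Add independent $\mathcal N(0,\rho^2)$ noise, $0<\rho\le1$, to each parameter. With probability at least $1-\delta$, the result satisfies Assumption~\ref{ass:net} with $K=(dDMB/(\rho\delta))^{O(1)}$.
\end{proposition}

\begin{assumption}[noise and remaining features]\label{ass:data}
For every $x$, the label has conditional mean $N_{\theta^*}(x)$ and conditional variance at most $\sigma^2\le K^2$. The event $|x''|_\infty\le K$ has probability at least $1/K$, and the covariance of $\bar P$ is at least $I/K$.
\end{assumption}

The next assumption is used only to generate $Q_0,Q_1,Q_2$ from examples drawn from $P$.

\begin{assumption}[three heavy-tailed features]\label{ass:tail}
Under $P$, the vector $x'$ is independent of $x''$ and has a known density $p$ with $p(x')\ge K^{-1}(1+|x'|)^{-q}$ for all $x'$.
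\end{assumption}

For instance, all $d$ features may be independent Cauchy or Student variables. Alternatively, three of them may be, while the rest are Gaussian or Boolean.

\subsection{Fundamental Theoretical Preliminaries}\label{sec:prelim}

The first lemma is the standard analysis of SGD under a restricted secant inequality \citep[see][]{karimi}, with an allowance for bias.

\begin{lemma}\label{lem:sgd}
Let $\Theta$ be closed and convex, let $\theta^\circ\in\Theta$, and let $0<\mu\le1\le\Gamma$. Suppose that for all $\theta\in\Theta$ and all $x$ in the support of $Q$,
\begin{gather*}
|\nabla N_\theta(x)|\le\Gamma,\qquad |N_\theta(x)-N_{\theta^\circ}(x)|\le\Gamma|\theta-\theta^\circ|,\qquad |N_{\theta^\circ}(x)-N_{\theta^*}(x)|\le\beta,\\
\E_Q\big[(N_\theta-N_{\theta^\circ})\ip{\nabla N_\theta}{\theta-\theta^\circ}\big]\ge\mu|\theta-\theta^\circ|^2.
\end{gather*}
Then the iterates \eqref{eq:sgd} on $Q$, started at $\theta_0\in\Theta$ with $\alpha\le\mu/(4\Gamma^4)$, satisfy
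\[
\E|\theta_k-\theta^\circ|^2\le(1-\alpha\mu)^k|\theta_0-\theta^\circ|^2+\frac{\alpha\Gamma^2\sigma^2}{\mu}+\frac{3\beta^2\Gamma^2}{\mu^2}.
\]
\end{lemma}

Since $\phi$ is odd, negating the bias and all incoming and outgoing weights of a neuron does not change the network. We use this symmetry to assume $w^*_{j2}>0$ for all $j$. Define
\[
t_j^\theta(s)=-\frac{w_{j1}+s\,w_{j3}}{w_{j2}},\qquad t_j=t_j^{\theta^*},\qquad \chi_{jl}(s)=\sgn\big(t_j(s)-t_l(s)\big),
\]
and number the neurons of $\theta^*$ by increasing $t_j(0)$. From now on $\theta^*$ denotes this representative. On tube $s$, neuron $j$ switches near $x_2=Rt_j(s)$, and $\chi_{jl}(s)$ is the state of neuron $l$ at that place.

\begin{lemma}\label{lem:grid}
Under Assumption~\ref{ass:net}, the following hold with probability at least $1-2K^{-2}$ over the shifts of the two lattices.
\begin{itemize}
\item[(G1)] For $s\in S\cup\{0\}$ and $j\ne l$, we have $|t_j(s)|\le T/2$ and $|t_j(s)-t_l(s)|\ge g:=K^{-14}$.
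\item[(G2)] For $j\ne l$ there are $s,s'\in S$ with $\chi_{jl}(s)\ne\chi_{jl}(s')$ and $\chi_{ji}(s)=\chi_{ji}(s')$ for all $i\notin\{j,l\}$.
\item[(G3)] The points $t_j(0)$ lie in distinct cells, at distance at least $\eta K^{-4}$ from every $\tau_i$.
\end{itemize}
\end{lemma}

Fix lattices with these properties, and let $(Q,S')$ be $(Q_1,\{0\})$ or $(Q_2,S)$. A parameter $\theta$ with $M$ neurons is \emph{admissible for $S'$} if it lies in $\mathcal B$, taken with $\varsigma_j=\sgn a^*_j$, and
\[
|t_j^\theta(s)-t_j(s)|\le\eta\qquad\text{for all }j\text{ and all }s\in S'.
\]
These constraints become linear after multiplication by $w_{j2}$. Hence the admissible set is convex, and it contains $\theta^*$. For $x$ in tube $s$ we define the shallow surrogate
\begin{equation}\label{eq:surrogate}
\tilde N_\theta(x)=\ip{c}{x}+c_0+\sum_ja_j\phi(\zeta_j),\qquad \zeta_j=\ip{w_j}{x}+b_j+\sum_{l\ne j}A_{jl}\chi_{jl}(s).
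\end{equation}
Each $\zeta_j$ is linear in $\theta$. The surrogate is used only in the analysis.

\begin{lemma}\label{lem:decouple}
For every $\theta$ admissible for $S'$ and every $x$ in a tube $s\in S'$,
\[
|N_\theta(x)-\tilde N_\theta(x)|+|\nabla N_\theta(x)-\nabla\tilde N_\theta(x)|\le e^{-\sqrt R}.
\]
Moreover $|\nabla N_\theta(x)|\le R^2$. On the admissible set, the map $\theta\mapsto N_\theta(x)$ is $R^2$-Lipschitz, and the map $\theta\mapsto N_\theta(x)-\tilde N_\theta(x)$ is $e^{-\sqrt R}$-Lipschitz.
\end{lemma}

\subsection{Optimality Tracking}\label{sec:tracking}

The main estimate is a secant inequality on the whole admissible set.

\begin{proposition}\label{prop:secant}
Let $\theta$ and $\theta^\circ$ be admissible for $S'$. If $S'=\{0\}$, assume also that $A=A^\circ$. Then
\[
\E_Q\big[(N_\theta-N_{\theta^\circ})\ip{\nabla N_\theta}{\theta-\theta^\circ}\big]\ge R^{-7}\,|\theta-\theta^\circ|^2.
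\]
\end{proposition}

Take $Q=Q_2$ and $\theta^\circ=\theta^*$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:decouple} then give the PL inequality
\[
|\nabla f(\theta,\tfrac23)|^2\ge2R^{-18}\big(f(\theta,\tfrac23)-f(\theta^*,\tfrac23)\big)
\]
for all admissible $\theta$. Admissibility does not require $A$ to be close to $A^*$. The basin thus contains networks with every possible wiring, including the shallow network $A=0$. This is why the number of homotopy steps does not grow with the depth.

\begin{theorem}\label{thm:track}
Under Assumptions~\ref{ass:net} and~\ref{ass:data}, the following event $\mathcal G$, determined by lines 1--7 of Algorithm~\ref{alg}, has probability at least $1-1/K$. Properties (G1)--(G3) hold, exactly $M$ neurons survive the pruning, $\theta^*\in\Theta_2$, and every point of $\Theta_2$ is admissible for $S$.
\end{theorem}

\subsection{Global Linear Convergence Rate}\label{sec:rate}

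\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:net} and~\ref{ass:data}, for all $0<\alpha\le R^{-16}$ and all $k\ge0$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\E\big[\,|\theta_k-\theta^*|^2\ \big|\ \mathcal G\,\big]\le(1-\alpha R^{-7})^k\,K^7+\alpha R^{11}\sigma^2.
\end{equation}
Here $R=K^{O(1)}$ and $\Pr(\mathcal G)\ge1-1/K$.
\end{theorem}

The surrogate leaves no error term in \eqref{eq:rate}. With exact labels, the iterates converge to $\theta^*$ itself. Since the rate is linear, we can afford exponentially accurate weights, and these control the network on all inputs.

\begin{corollary}\label{cor:pac}
Let Assumptions~\ref{ass:net} and~\ref{ass:data} hold, and let $0<\epsilon<\frac12$.
\begin{enumerate}
\item[(i)] If $\sigma=0$, then $K^{O(1)}\log(1/\epsilon)$ iterations in total give, with probability at least $1-2/K$,
\[
|\theta_k-\theta^*|\le\epsilon\qquad\text{and}\qquad|N_{\theta_k}(x)-N_{\theta^*}(x)|\le\epsilon(1+|x|)\quad\text{for all }x\in\R^d.
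\]
\item[(ii)] For general $\sigma$, $K^{O(1)}\epsilon^{-2}\log(1/\epsilon)$ iterations give $|\theta_k-\theta^*|\le\epsilon$ with probability at least $1-2/K$.
\item[(iii)] Under Assumption~\ref{ass:tail}, each iteration can be implemented with $K^{O(q)}$ i.i.d.\ examples from $P$ in expectation. Only one of their labels is read.
\end{enumerate}
\end{corollary}

The failure probability can be reduced by increasing $K$. The algorithm also finds the wiring: the entries of $A$ that exceed $\epsilon$ in absolute value are all true edges, and they include every edge with $|A^*_{jl}|>2\epsilon$.

\section{Comparison with SGD and Other Learners}\label{sec:lower}

We now show that the rare inputs selected by the homotopy are needed by every efficient algorithm. Let $x_1,x_2,x_3$ have fixed, bounded, positive densities that can be sampled in polynomial time. Let $x''$ be uniform on $\{\pm1\}^n$, and let all coordinates be independent. In this section real numbers are represented with polynomially many bits. An algorithm \emph{learns} a family of networks if, for all large $n$ and every target in the family, it outputs with probability at least $\frac23$ an efficiently computable $h$ with $\Pr_{x\sim P}(|h(x)-N_{\theta^*}(x)|\ge1)\le1/n$.

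\begin{theorem}\label{thm:hard}
Suppose that one-way functions exist, and let $\phi=\clip$. There is a family of feedforward networks, independent of the three densities, that satisfies Assumption~\ref{ass:net} with $K=n^{O(1)}$ and has the following property. No polynomial-time algorithm learns it from at most
\[
\frac{1}{10\,\Pr(|x_3|>n)}
\]
noiseless examples drawn from $P$.
\end{theorem}

The proof follows the classical route through pseudorandom functions \citep{ggm,hill}. As in \citet{dv}, a gadget makes the labels easy to simulate on inconvenient inputs. The additional difficulty here is that every neuron contributes to the output, and that $x_1$ and $x_2$ can drive any neuron out of saturation. The theorem has three consequences.

\medskip\noindent\textbf{Three heavy-tailed features are necessary.}
If the tail of $x_3$ decays faster than every polynomial, the bound on the number of examples is vacuous. The family then cannot be learned in polynomial time, however heavy the tails of $x_1$ and $x_2$ are.

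\medskip\noindent\textbf{The exponent has the right order.}
Let $x_1,x_2,x_3$ be Student variables with a fixed number $\nu\ge1$ of degrees of freedom. Corollary~\ref{cor:pac} applies with $q=3(\nu+1)$ and uses $K^{O(\nu)}$ examples. Every polynomial-time learner needs $K^{\Omega(\nu)}$.

\medskip\noindent\textbf{H-SGD outperforms SGD.}
On the same Student data, SGD on the unweighted problem \eqref{eq:problem} needs $K^{\Omega(\nu)}$ gradient evaluations. This holds for every efficiently computable model, initialization and step-size rule. H-SGD needs $K^{O(1)}$ gradient evaluations, with an exponent independent of $\nu$. If instead $x'$ is Gaussian, SGD needs superpolynomially many. H-SGD still needs $K^{O(1)}$, provided it has a stochastic oracle for each $f(\cdot,\lambda)$, which is the setting of \citet{gargiani}.

\section{Conclusions and Future Work}

For residual networks with saturating activations, one target-independent homotopy takes SGD from a convex problem to the true weights, at a cost polynomial in the depth. It can be implemented on i.i.d.\ data when three features have polynomial tails, and no efficient method can do with two.

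The result has clear limits. The polynomial exponents are large, and we make no claim of practical efficiency. The labels must follow the target network on rare inputs as well as on typical ones. With noisy labels the weights are recovered to inverse-polynomial accuracy, which guarantees accurate predictions only if the network depends on its weights with a polynomial Lipschitz constant. The lower bound concerns the class of Assumption~\ref{ass:net}, and does not cover randomly perturbed networks. Finally, the proof relies on saturation, so a homotopy for unbounded activations would need a different design.

\begin{thebibliography}{99}\small
\bibitem[Anandkumar et~al.(2017)]{anandkumar} A.~Anandkumar, Y.~Deng, R.~Ge, H.~Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.
\bibitem[Awasthi et~al.(2021)]{awasthi} P.~Awasthi, A.~Tang, A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
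\bibitem[Bengio et~al.(2009)]{bengio} Y.~Bengio, J.~Louradour, R.~Collobert, J.~Weston. Curriculum learning. \emph{ICML}, 2009.
\bibitem[Carlini et~al.(2020)]{carlini} N.~Carlini, M.~Jagielski, I.~Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO}, 2020.
\bibitem[Chen et~al.(2021a)]{ckm1} S.~Chen, A.~Klivans, R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS}, 2021.
\bibitem[Chen et~al.(2021b)]{ckm2} S.~Chen, A.~Klivans, R.~Meka. Efficiently learning one hidden layer ReLU networks from queries. \emph{NeurIPS}, 2021.
\bibitem[Cornacchia and Mossel(2023)]{cornacchia} E.~Cornacchia, E.~Mossel. A mathematical model for curriculum learning for parities. \emph{ICML}, 2023.
\bibitem[Damian et~al.(2023)]{damian} A.~Damian, E.~Nichani, R.~Ge, J.~D.~Lee. Smoothing the landscape boosts the signal for SGD. \emph{NeurIPS}, 2023.
\bibitem[Daniely(2026)]{daniely26} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
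\bibitem[Daniely and Granot(2023)]{granot} A.~Daniely, E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. \emph{ICLR}, 2023.
\bibitem[Daniely et~al.(2023a)]{dsv1} A.~Daniely, N.~Srebro, G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. \emph{NeurIPS}, 2023.
\bibitem[Daniely et~al.(2023b)]{dsv2} A.~Daniely, N.~Srebro, G.~Vardi. Most neural networks are almost learnable. \emph{NeurIPS}, 2023.
\bibitem[Daniely and Vardi(2021)]{dv} A.~Daniely, G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem[Fefferman(1994)]{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem[Fiedler et~al.(2021)]{fiedler} C.~Fiedler, M.~Fornasier, T.~Klock, M.~Rauchensteiner. Stable recovery of entangled weights. arXiv:2101.07150, 2021.
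\bibitem[Gargiani et~al.(2020)]{gargiani} M.~Gargiani, A.~Zanelli, Q.~Tran-Dinh, M.~Diehl, F.~Hutter. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.
\bibitem[Goel and Panigrahy(2019)]{goel} S.~Goel, R.~Panigrahy. Recovering the lowest layer of deep networks with high threshold activations. arXiv:1903.09231, 2019.
\bibitem[Goldreich et~al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser, S.~Micali. How to construct random functions. \emph{J. ACM} 33, 1986.
\bibitem[H{\aa}stad et~al.(1999)]{hill} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.
\bibitem[Hazan et~al.(2016)]{hazan} E.~Hazan, K.~Y.~Levy, S.~Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. \emph{ICML}, 2016.
\bibitem[Janzamin et~al.(2015)]{janzamin} M.~Janzamin, H.~Sedghi, A.~Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
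\bibitem[Kakade et~al.(2011)]{kakade} S.~Kakade, A.~Kalai, V.~Kanade, O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[Karimi et~al.(2016)]{karimi} H.~Karimi, J.~Nutini, M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem[Medvedev et~al.(2026)]{medvedev} M.~Medvedev, I.~Attias, E.~Cornacchia, T.~Misiakiewicz, G.~Vardi, N.~Srebro. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.
\bibitem[Ren et~al.(2026)]{ren} Y.~Ren, Y.~Dandi, F.~Krzakala, J.~D.~Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem[Rolnick and Kording(2020)]{rolnick} D.~Rolnick, K.~Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.
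\bibitem[Tang et~al.(2026)]{tang} J.~Tang, Q.~Chen, S.~Ding, C.~Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.
\bibitem[Yehudai and Shamir(2020)]{yehudai} G.~Yehudai, O.~Shamir. Learning a single neuron with gradient methods. \emph{COLT}, 2020.
\bibitem[Zhong et~al.(2017)]{zhong} K.~Zhong, Z.~Song, P.~Jain, P.~Bartlett, I.~Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{Elementary Facts}

Each of the three activations is odd and nondecreasing, and satisfies
\begin{equation}\label{eq:phi}
|\phi|\le1,\qquad \phi'\le2,\qquad \phi'\ge\tfrac14\text{ on }(-1,1),\qquad \max\{|\phi(z)-\sgn z|,\ \phi'(z)\}\le4e^{-|z|}.
\end{equation}

For a random variable $Y$ write $\|Y\|=(\E Y^2)^{1/2}$. Let $X$ be a random vector with covariance at least $\gamma I$, and let $Y=\ip{v}{X}+v_0$. Bounding the variance and the mean of $Y$ gives
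\begin{equation}\label{eq:affine}
|v|\le\gamma^{-1/2}\|Y\|,\qquad |v_0|\le\big(1+\gamma^{-1/2}|\E X|\big)\|Y\|.
\end{equation}

Let an $r\times r$ matrix have independent entries with densities at most $1/(2\rho)$. Then for $u>0$,
\begin{equation}\label{eq:minor}
\Pr\big(|\det|<(\rho u)^r\big)\le ru.
\end{equation}
Indeed, the leading minor $m_i$ of order $i$ is an affine function of the $i$-th diagonal entry with slope $m_{i-1}$, where $m_0=1$. Hence $\Pr(|m_i|<\rho u|m_{i-1}|)\le u$.

\section{Proof of Proposition \ref{prop:smooth}}

In this proof, ``polynomial'' means polynomial in $dDMB/(\rho\delta)$, and each of the four claims below fails with probability at most $\delta/4$.

First, all perturbed parameters are polynomially bounded, and hence so are the entries of $\theta^*$.

Second, $|o|$ is at least inverse-polynomial, and given $o$ each $a_j=\ip{o}{u_j}$ is Gaussian with variance $\rho^2|o|^2$. So all $|a_j|$ are at least inverse-polynomial.

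Third, let $E'$ consist of the first three columns of $E$. By \eqref{eq:minor}, the determinant of its top $3\times3$ block is at least inverse-polynomial in absolute value. Together with the first claim, this bounds the least singular value $\gamma$ of $E'$ from below by an inverse polynomial.

Fourth, condition on $E$. The vectors $(w_{j1},w_{j2},w_{j3})=E'^\top v_j$ are independent Gaussians with covariance at least $\rho^2\gamma^2I$. The matrix they form is therefore distributed as the sum of a matrix with independent $\mathcal N(0,\rho^2\gamma^2)$ entries and an independent matrix. Condition on the latter, apply \eqref{eq:minor}, and take a union bound over the $O(M^3)$ minors. All of them are at least inverse-polynomial in absolute value. \qed

\section{Proof of Lemma \ref{lem:sgd}}

Condition on the current iterate $\theta$. Put $\Delta=\theta-\theta^\circ$ and $G=(N_\theta(x)-y)\nabla N_\theta(x)$. The hypotheses give
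\[
\E\ip{G}{\Delta}\ge\mu|\Delta|^2-\beta\Gamma|\Delta|\ge\tfrac34\mu|\Delta|^2-\frac{\beta^2\Gamma^2}{\mu},\qquad
\E|G|^2\le\Gamma^2\big(2\Gamma^2|\Delta|^2+2\beta^2+\sigma^2\big).
\]
Projection does not increase the distance to $\theta^\circ$. Also $2\alpha^2\Gamma^4\le\alpha\mu/2$ and $2\alpha\le1/\mu$. The next iterate $\theta^+$ therefore satisfies
\[
\E|\theta^+-\theta^\circ|^2\le(1-\alpha\mu)|\Delta|^2+\alpha^2\Gamma^2\sigma^2+\frac{3\alpha\beta^2\Gamma^2}{\mu}.
\]
Iterating and summing the geometric series proves the lemma. \qed

\section{Proof of Lemma \ref{lem:grid}}

We drop the stars. For $j\ne l$ let
\[
m_{jl}=w_{j2}w_{l3}-w_{j3}w_{l2},\qquad s_{jl}=\frac{w_{j1}w_{l2}-w_{j2}w_{l1}}{m_{jl}}.
\]
A direct computation gives, for distinct $j,l,i$,
\begin{equation}\label{eq:cross}
t_j(s)-t_l(s)=\frac{m_{jl}}{w_{j2}w_{l2}}\,(s-s_{jl}),\qquad |s_{jl}-s_{ji}|=\frac{w_{j2}\,|m_{jli}|}{|m_{jl}|\,|m_{ji}|},
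\end{equation}
where $m_{jli}$ is the minor of order three on rows $j,l,i$. By Assumption~\ref{ass:net}, the slope in the first identity has absolute value at least $K^{-3}$, and
\[
|s_{jl}|\le2K^3,\qquad |s_{jl}-s_{ji}|\ge\frac1{4K^6}>K^{-7},\qquad |t_j(0)-t_l(0)|\ge K^{-3}.
\]
For $|s|\le3K^3$ we also have $|t_j(s)|\le4K^5\le T/2$.

A fixed number lies within $K^{-11}$ of $S$ with probability at most $2K^{-4}$. It lies within $\eta K^{-4}$ of some $\tau_i$ with probability at most $2K^{-4}$. So with probability at least $1-2K^{-2}$, the first event fails for every $s_{jl}$ and the second fails for every $t_j(0)$. In that case (G1) follows from \eqref{eq:cross}, and (G3) follows from $\eta<K^{-3}$. For (G2), take the two points of $S$ adjacent to $s_{jl}$. They are $K^{-7}$ apart, so no other $s_{ji}$ lies between them. \qed

\section{Proof of Lemma \ref{lem:decouple}}\label{app:decouple}

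On tube $s$ we use the coordinates $t=x_2/R$ and $\xi=(x_1-R,\,x_3-Rs,\,x'')$. Under $Q$, the variables $s,t,\xi$ are independent, and $t$ is uniform on $[-T,T]$. Since $|\xi|_\infty\le K$ and $\theta\in\mathcal B$, each of the numbers $z_j^0,\dots,z_j^L,\zeta_j$ equals
\begin{equation}\label{eq:preact}
Rw_{j2}\big(t-t_j^\theta(s)\big)+O(K^3).
\end{equation}

Call neuron $j$ \emph{near} at $x$ if $|t-t_j(s)|<g/4$, and \emph{far} otherwise. This does not depend on $\theta$. By (G1), at most one neuron is near. We may assume $\eta\le g/8$. Then \eqref{eq:preact} and the choice of $R$ show that
\begin{equation}\label{eq:far}
j\text{ far}\quad\Longrightarrow\quad z_j^0,\dots,z_j^L,\zeta_j\text{ have the sign of }t-t_j(s)\text{ and modulus at least }R^{2/3}.
\end{equation}

We have $|\nabla\zeta_j|\lesssim R$ and $|\nabla z_j^0|\lesssim R$. By \eqref{eq:net},
\[
\max_j|\nabla z_j^{r+1}|\le K^{O(1)}R+2K^2\max_j|\nabla z_j^r|.
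\]
Hence $|\nabla z_j^r|\lesssim RK^{3K}$ for all $r\le L$. Call a function of $\theta$ \emph{negligible} if its value and its gradient are bounded by $R^{O(1)}K^{O(K)}e^{-R^{2/3}}$. For large $C_2$ this bound is below $\frac12e^{-\sqrt R}$.

If $l$ is far, then by \eqref{eq:phi} and \eqref{eq:far} both $\phi(z_l^r)$ and $\phi(\zeta_l)$ differ from the constant $\sgn(t-t_l(s))$ by a negligible function. If $j$ is near, then every $l\ne j$ is far, and $\sgn(t-t_l(s))=\chi_{jl}(s)$ by (G1). Since $A_{jj}=0$, it follows that
\[
z_j^L-\zeta_j=\sum_{l\ne j}A_{jl}\big(\phi(z_l^{L-1})-\chi_{jl}(s)\big)
\]
is negligible.

For $\tanh$ and $\operatorname{erf}$, both $\phi$ and $\phi'$ are Lipschitz, so $\phi(z_j^L)-\phi(\zeta_j)$ is negligible as well. Therefore $N_\theta-\tilde N_\theta=\sum_ja_j(\phi(z_j^L)-\phi(\zeta_j))$ is negligible. For $\clip$, all these differences and their gradients are exactly zero. This proves the first claim. The others follow from $|\nabla\tilde N_\theta|\lesssim R$ and the convexity of the admissible set. \qed

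\section{Proof of Proposition \ref{prop:secant}}

We keep the notation of Appendix~\ref{app:decouple}, and expectations are taken under $Q$. Let $\Delta=\theta-\theta^\circ$, with components $\Delta a,\Delta c$, and so on. Let $\zeta_j^\circ$ be the value of $\zeta_j$ at $\theta^\circ$, and put $D_j=\zeta_j-\zeta_j^\circ$. Define
\[
F=\ip{\Delta c}{x}+\Delta c_0+\sum_j\Delta a_j\,\phi(\zeta_j),\qquad H_j=a_j^\circ\big(\phi(\zeta_j)-\phi(\zeta_j^\circ)\big),\qquad H_j'=a_j\phi'(\zeta_j)D_j.
\]
Since $\zeta_j$ is linear in $\theta$,
\begin{equation}\label{eq:split}
\tilde N_\theta-\tilde N_{\theta^\circ}=F+\sum_jH_j,\qquad \ip{\nabla\tilde N_\theta}{\Delta}=F+\sum_jH_j'.
\end{equation}

\medskip\noindent\textbf{Step 1: the output weights.}
We claim that
\begin{equation}\label{eq:step1}
\sup|F|\lesssim\|F\|,\qquad |\Delta a|+|\Delta c|+|\Delta c_0|\lesssim R\,\|F\|,
\end{equation}
where the supremum is over all tubes $s\in S'$.

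Fix $s$. By (G1), the values of $t$ at which all neurons are far form $M+1$ intervals, each of length at least $g/2$. On such an interval $I$, \eqref{eq:far} gives
\[
F=\gamma_{s,I}+R\,\Delta c_2\,t+\ip{\Delta c_{-2}}{\xi}+O\big(e^{-\sqrt R}|\Delta a|\big).
\]
Here $\Delta c_{-2}$ is $\Delta c$ without its second entry, and
\[
\gamma_{s,I}=\Delta c_0+R\,\Delta c_1+Rs\,\Delta c_3+\sum_j\Delta a_j\sgn(t-t_j(s))\qquad(t\in I).
\]
Each pair $(s,I)$ has probability $\gtrsim1$. Conditionally on it, $(t,\xi)$ has mean of norm $\lesssim1$, and its covariance has least eigenvalue $\gtrsim1$. By \eqref{eq:affine},
\[
|\gamma_{s,I}|+R|\Delta c_2|+|\Delta c_{-2}|\lesssim\|F\|+e^{-\sqrt R}|\Delta a|.
\]
The constants $\gamma_{s,I}$ on the two sides of $t_j(s)$ differ by $2\Delta a_j$. So $|\Delta a|$ obeys the same bound, and the term $e^{-\sqrt R}|\Delta a|$ can be absorbed. Everywhere on tube $s$, the function $F$ is within $2\sum_j|\Delta a_j|$ of $\gamma_{s,I}+R\Delta c_2t+\ip{\Delta c_{-2}}{\xi}$. This gives the first part of \eqref{eq:step1}. The formula for $\gamma_{s,I}$ bounds $\Delta c_0$ and gives the second part.

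\medskip\noindent\textbf{Step 2: one neuron along one line.}
Fix $j$, $s$ and $\xi$, and let $t$ vary. By \eqref{eq:preact},
\[
z:=\zeta_j=Rw_{j2}(t-\bar t\,),\qquad \zeta_j^\circ=Rw_{j2}^\circ(t-\bar t^{\,\circ}),
\]
where $\bar t$ and $\bar t^{\,\circ}$ are within $2\eta$ of $t_j(s)$. Hence
\[
D_j=\kappa z+e,\qquad \kappa=1-\frac{w_{j2}^\circ}{w_{j2}},\qquad e=Rw_{j2}^\circ(\bar t^{\,\circ}-\bar t\,).
\]
Put $\varrho_j=|\kappa|+|e|$, a function of $(s,\xi)$. We may assume $\eta R\ge K$. Then $|\kappa|\le K^2$ and $\varrho_j\le5K\eta R$. The variable $z$ is uniform on an interval that contains $[-1,1]$, and its density $1/(2TRw_{j2})$ is both $\lesssim1/R$ and $\gtrsim1/R$. We claim that
\begin{equation}\label{eq:step2}
\E_t[H_jH_j']\gtrsim\frac{\min(\varrho_j,\varrho_j^2)}{R},\qquad \E_t\big[|H_j|+|H_j'|\big]\lesssim\frac{\varrho_j}{R}.
\end{equation}

For the first bound, note that $a_ja_j^\circ\ge K^{-2}$ and that $\phi$ is nondecreasing. So
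\[
H_jH_j'=a_ja_j^\circ\,\phi'(z)\,\big(\phi(z)-\phi(z-D_j)\big)D_j\ge0
\]
for all $z$. For $|z|\le\frac12$, \eqref{eq:phi} shows that this is at least $\frac1{16}K^{-2}|D_j|\min(|D_j|,\frac12)$. On one of the intervals $[\frac14,\frac12]$ and $[-\frac12,-\frac14]$ we have $\kappa ze\ge0$, and there $|D_j|\ge\varrho_j/4$. Integrating over that interval gives the first bound.

For the second bound, write $\phi(z)-\phi(z-D_j)=\int_0^1\phi'(z-uD_j)D_j\,du$. For $u\in[0,1]$, the variable $z'=z-uD_j=(1-u\kappa)z-ue$ is affine in $z$, with slope in $[K^{-2},K^2]$. Thus $|z|\le K^2(|z'|+|e|)$, and so $|D_j|\lesssim\varrho_j(1+|z'|)$. It follows that
\[
\int_\R\phi'(z-uD_j)\,|D_j|\,dz\lesssim\varrho_j\int_\R\phi'(z')(1+|z'|)\,dz'\lesssim\varrho_j.
\]
The case $u=0$ bounds $H_j'$, and integration over $u$ bounds $H_j$. This proves \eqref{eq:step2}.

\medskip\noindent\textbf{Step 3: the cross terms.}
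Let $\Psi_j=\E[\min(\varrho_j,\varrho_j^2)]/R$ and $Z=\|F\|^2+\sum_j\Psi_j$. By \eqref{eq:step2},
\begin{equation}\label{eq:diag}
\|F\|^2+\sum_j\E[H_jH_j']\gtrsim Z.
\end{equation}
Since $\varrho_j\le5K\eta R$ and $5K\eta R\ge1$, we have $\varrho_j^2\le5K\eta R\min(\varrho_j,\varrho_j^2)$. Therefore
\begin{equation}\label{eq:rho}
\E\varrho_j^2\lesssim\eta R^2\,\Psi_j.
\end{equation}
Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:rho} gives
\begin{equation}\label{eq:mixed}
\sum_j\E\big[|F|\,(|H_j|+|H_j'|)\big]\lesssim\|F\|\sum_j\sqrt{\eta\Psi_j}\lesssim\sqrt\eta\,Z.
\end{equation}
The powers of $K$ hidden in \eqref{eq:diag} and \eqref{eq:mixed} do not depend on $C_1$ or $C_2$. We fix $C_1$ so large that the left side of \eqref{eq:mixed} is at most half the left side of \eqref{eq:diag}.

It remains to bound $H_jH_l'$ for $j\ne l$. At every point, $|H_j|+|H_j'|\lesssim|D_j|\lesssim R|\Delta|$. If $j$ is far, then \eqref{eq:far}, applied to both $\theta$ and $\theta^\circ$, improves this bound by a factor $e^{-R^{2/3}}$. One of $j$ and $l$ is always far, so $\sum_{j\ne l}|H_jH_l'|\le e^{-\sqrt R}|\Delta|^2$. Multiplying the two identities in \eqref{eq:split}, we obtain
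\begin{equation}\label{eq:step3}
\E\big[(\tilde N_\theta-\tilde N_{\theta^\circ})\ip{\nabla\tilde N_\theta}{\Delta}\big]+e^{-\sqrt R}|\Delta|^2\gtrsim Z.
\end{equation}

\medskip\noindent\textbf{Step 4: the hidden weights.}
On every tube $|\zeta_j|\lesssim R$, so $|D_j|\lesssim R\varrho_j$. By \eqref{eq:rho}, $\|D_j\|^2\lesssim R^4\Psi_j$. On tube $s$,
\[
D_j=\ip{\Delta w_j}{x}+d_j(s),\qquad d_j(s)=\Delta b_j+\sum_{l\ne j}\Delta A_{jl}\,\chi_{jl}(s).
\]
Each tube has probability $\gtrsim1$. Conditionally on it, $x$ has covariance at least $I/K$ and mean of norm $\lesssim R$. By \eqref{eq:affine},
\[
|\Delta w_j|+|d_j(s)|\lesssim R\,\|D_j\|\qquad\text{for all }s\in S'.
\]
If $S'=S$, then by (G2) each $2\Delta A_{jl}$ is a difference $d_j(s)-d_j(s')$ with $s,s'\in S$. If $S'=\{0\}$, then $\Delta A=0$ by hypothesis. In both cases $|\Delta A_{jl}|\lesssim R\|D_j\|$ for all $l$, and hence also $|\Delta b_j|\lesssim R\|D_j\|$. Together with \eqref{eq:step1}, this yields
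\begin{equation}\label{eq:step4}
|\Delta|^2\lesssim R^6Z.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
By Lemma~\ref{lem:decouple}, replacing $\tilde N$ by $N$ changes the expectation in \eqref{eq:step3} by at most $3R^2e^{-\sqrt R}|\Delta|^2$. So \eqref{eq:step3} and \eqref{eq:step4} give
\[
\E\big[(N_\theta-N_{\theta^\circ})\ip{\nabla N_\theta}{\Delta}\big]\ge\big(K^{-C}R^{-6}-4R^2e^{-\sqrt R}\big)|\Delta|^2
\]
for an absolute constant $C$. For large $C_2$ the right side is at least $R^{-7}|\Delta|^2$. \qed

\section{Proof of Theorem \ref{thm:track}}

Condition on lattices that satisfy (G1)--(G3). In each of the first two stages we will apply Lemma~\ref{lem:sgd} with
\[
\mu=R^{-7},\qquad\Gamma=R^2,\qquad\beta=2e^{-\sqrt R},\qquad\alpha=R^{-16},\qquad k=R^{24},\qquad|\theta_0-\theta^\circ|^2\le K^7.
\]
With these values it gives
\[
\E|\theta_k-\theta^\circ|^2\le e^{-R}K^7+K^2R^{-5}+12R^{18}e^{-2\sqrt R}\le R^{-3}.
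\]
By Markov's inequality, the stage then ends within $1/R$ of $\theta^\circ$, except with probability $1/R$. Note that the squared diameter of $\mathcal B$ is at most $K^7$ when there are $M$ neurons.

\medskip\noindent\textbf{The stage $\lambda=0$.}
Here the parameter is $(a,c,c_0)$, the model is linear in it, and its gradient has norm at most $R^2$. Define $\theta^\circ$ by $(c^\circ,c_0^\circ)=(c^*,c_0^*)$ and
\[
a_l^\circ=\begin{cases}a_j^*&\text{if the cell }I_l\text{ contains }t_j(0),\\ 0&\text{if it contains none of these points.}\end{cases}
\]
This is well defined by (G3), and $|\theta^\circ|^2\le K^7$.

Consider the box of $Q_0$ with index $i$. On it, all preactivations of target neuron $j$ equal $Rw^*_{j2}(\tau_i-t_j(0))+O(K^3)$. The preactivation of the trained neuron $l$ equals $R(\tau_i-\frac{\tau_{l-1}+\tau_l}{2})+O(T)$. By (G3) and the choice of $R$, all of these have modulus at least $R^{2/3}$. Their signs agree when $t_j(0)\in I_l$. Hence $|N_{\theta^\circ}-N_{\theta^*}|\le\beta$.

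Let $\Delta=\theta-\theta^\circ$. Up to an error of at most $e^{-\sqrt R}|\Delta|$, the difference $N_\theta-N_{\theta^\circ}$ equals
\[
Y=\ip{\Delta c}{x}+\gamma_i\quad\text{on box }i,\qquad \gamma_i=\Delta c_0+\sum_{l\le i}\Delta a_l-\sum_{l>i}\Delta a_l.
\]
Each box has probability $\gtrsim\eta$. So \eqref{eq:affine} gives $|\Delta c|+|\gamma_i|\lesssim\eta^{-1/2}R\|Y\|$ for all $i$. Now $2\Delta a_i=\gamma_i-\gamma_{i-1}$, $2\Delta c_0=\gamma_0+\gamma_m$, and $m\lesssim1/\eta$. Therefore $|\Delta|^2\lesssim\eta^{-2}R^2\|Y\|^2$. For large $C_2$ this implies $\|N_\theta-N_{\theta^\circ}\|^2\ge R^{-7}|\Delta|^2$, which is the secant inequality for a linear model.

Thus Lemma~\ref{lem:sgd} applies. If the stage ends within $1/R$ of $\theta^\circ$, then exactly the neurons whose cells contain a point $t_j(0)$ survive. Numbering them from left to right, we have $\varsigma_j=\sgn a_j^*$.

\medskip\noindent\textbf{The stage $\lambda=\frac13$.}
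Suppose that the first stage succeeded. Cells have length $\eta$, so every point of $\Theta_1$ is admissible for $\{0\}$. Let $\theta^\circ$ agree with $\theta^*$ except that
\[
A^\circ=0,\qquad b_j^\circ=b_j^*+\sum_{l\ne j}A_{jl}^*\chi_{jl}(0).
\]
Since $|b_j^\circ|\le2K^2$, we have $\theta^\circ\in\Theta_1$. On tube $0$ the surrogates $\tilde N_{\theta^\circ}$ and $\tilde N_{\theta^*}$ coincide. Lemma~\ref{lem:decouple} therefore gives $|N_{\theta^\circ}-N_{\theta^*}|\le\beta$, together with the two bounds involving $\Gamma$. Proposition~\ref{prop:secant} gives the secant inequality. So Lemma~\ref{lem:sgd} applies again.

If this stage also succeeds, every entry of $\hat W$ is within $1/R$ of the corresponding entry of $W^*$. Then $\theta^*\in\Theta_2$. For $\theta\in\Theta_2$, the entries of $W-W^*$ are at most $2/R$ in absolute value. Hence $|t_j^\theta(s)-t_j(s)|\lesssim1/R$ for $s\in S$, and this is at most $\eta$ for large $C_2$. So every point of $\Theta_2$ is admissible for $S$.

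The total failure probability is at most $2K^{-2}+2/R\le1/K$. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pac}}

On $\mathcal G$, apply Lemma~\ref{lem:sgd} with $Q=Q_2$, $\Theta=\Theta_2$ and $\theta^\circ=\theta^*$, so that $\beta=0$. By Lemma~\ref{lem:decouple} and Proposition~\ref{prop:secant}, its hypotheses hold with $\Gamma=R^2$ and $\mu=R^{-7}$. The initial squared distance is at most $K^7$. This proves \eqref{eq:rate}.

For (i), let $\theta\in\mathcal B$, and let $e_r$ be the largest difference between the entries of $z^r$ at $\theta$ and at $\theta^*$. Put $e_{-1}=0$. By \eqref{eq:net},
\[
e_r\le K^{O(1)}(1+|x|)\,|\theta-\theta^*|+2K^2e_{r-1}.
\]
Hence $|N_\theta(x)-N_{\theta^*}(x)|\le\Lambda(1+|x|)|\theta-\theta^*|$ for all $x$, with $1\le\Lambda\le K^{O(K)}$. Take $\alpha=R^{-16}$ and $k=\lceil R^{23}\log(K^8\Lambda^2/\epsilon^2)\rceil$, which is $K^{O(1)}\log(1/\epsilon)$. The right side of \eqref{eq:rate} is then at most $\epsilon^2/(K\Lambda^2)$, and Markov's inequality gives (i).

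For (ii), take $\alpha=\epsilon^2R^{-16}$ and $k=\lceil R^7\alpha^{-1}\log(2K^8/\epsilon^2)\rceil$. The right side of \eqref{eq:rate} is at most $\epsilon^2/K$, and Markov's inequality applies again.

For (iii), every box has volume at least $1$, and on it $p\ge p_0:=K^{-1}(2RT)^{-q}$. To sample from $Q_i$, first choose the box. Then read examples from $P$. Accept one with probability $p_0/p(x')$ if $x'$ lies in the box and $|x''|_\infty\le K$, and reject it otherwise. The first accepted example has the required law. Each example is accepted with probability at least $p_0/K=K^{-O(q)}$. \qed

\section{Proof of Theorem \ref{thm:hard}}

We use the following result of \citet{ggm} and \citet{hill}. If one-way functions exist, there are functions $\Phi_\omega:\{\pm1\}^n\to\{\pm1\}$, indexed by keys $\omega\in\{\pm1\}^n$, with two properties. The value $\Phi_\omega(x'')$ is computable in polynomial time from $(\omega,x'')$. No polynomial-time oracle algorithm distinguishes $\Phi_\omega$, for uniform $\omega$, from a uniformly random function with non-negligible advantage. Fix a polynomial-size NAND circuit that computes $\Phi_\omega(x'')$, with $+1$ standing for true.

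\medskip\noindent\textbf{The network.}
Each neuron depends directly on $x'$ through a term $\ell=\ip{e+\pi}{x'}$. Its \emph{type} $e$ is $0$, $e_1$ or $e_2$. Its own perturbation $\pi$ has entries of absolute value at most $1/(100n)$. We choose the perturbations rational, independent of $\omega$, and such that all minors in Assumption~\ref{ass:net} are at least $n^{-O(1)}$ in absolute value. By \eqref{eq:minor}, a uniformly random choice rounded to $n$ bits does this with probability at least $\frac12$, and the condition can be checked. There are four groups of neurons.
\begin{itemize}
\item \emph{Detectors.} For $i\in\{1,2\}$ and $\beta\in\{\pm1\}$ there is a chain of $n$ neurons of type $e_i$, with preactivations
\[
z_1=\ell_1-\beta,\qquad z_{r+1}=4\phi(z_r)+\ell_{r+1}-\beta.
\]
Its output $\phi(z_n)$ is denoted $s_i^+$ for $\beta=1$ and $s_i^-$ for $\beta=-1$.
\item \emph{The switch} has type $e_1$ and output
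\[
\psi=\phi\big(\ell+3(s_1^--s_1^++s_2^--s_2^+-3)+15(s_1^++1)\big).
\]
\item \emph{Key neurons} have type $e_2$. The $i$-th one has output $\phi(\ell+2\omega_i(\psi-s_1^+))$.
\item \emph{Gates} have type $0$ and output $\phi(\ell+3(1-u-u'))$. Here $u$ and $u'$ are the inputs of the gate in the circuit: entries of $x''$, outputs of key neurons, or outputs of earlier gates.
\end{itemize}
All these neurons have output weight $a_j=1$. Every key neuron, and every gate other than the output gate, also gets a \emph{twin}. The twin is defined by the same formula with its own $\pi$, feeds no other neuron, and has output weight $-1$. We set $c=0$ and $c_0=0$. The network is feedforward and satisfies Assumption~\ref{ass:net} with $K=n^{O(1)}$. Only the incoming weights of the key neurons and their twins depend on $\omega$.

\medskip\noindent\textbf{The detectors are almost always saturated.}
Let $\Omega=\{|x'|_1\le50n\}$. On $\Omega$ we have $|\ip{\pi}{x'}|\le\frac12$ for every neuron. Consider one chain and let $x'\in\Omega$. If $|x_i-\beta|>\frac12$, all $z_r$ have the sign of $x_i-\beta$. If $|x_i-\beta|\ge\frac32$, they also satisfy $|z_r|\ge1$.

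Suppose that $|z_n|<1$. Then $|x_i-\beta|<\frac32$, so $|\ell_r-\beta|\le2$ for all $r$. Thus $|z_r|\ge1$ would imply $|z_{r+1}|\ge1$. It follows that all $|z_r|<1$, and so $z_n=\sum_r4^{n-r}(\ell_r-\beta)$. The coefficient of $x_i$ in this affine function is at least $4^{n-1}/2$. As $x_i$ has a bounded density, the function lies in $(-1,1)$ with probability $O(4^{-n})$.

Call $x'$ \emph{exceptional} if $|x_3|>n$, or if $x'\in\Omega$ and some detector output is not $\pm1$. This has probability at most $\Pr(|x_3|>n)+O(4^{-n})$. Call $x'$ \emph{central} if $x'\in\Omega$ and $(s_1^-,s_1^+,s_2^-,s_2^+)=(1,-1,1,-1)$. Neither notion depends on $\omega$. Every non-exceptional $x'$ with $|x'|_\infty<\frac12$ is central.

\medskip\noindent\textbf{Central inputs.}
Here $|x_1|,|x_2|\le\frac32$, so all terms $\ell$ satisfy $|\ell|\le2$. Hence $\psi=1$ and $\psi-s_1^+=2$. The key neurons output $\omega$, and the gates evaluate the circuit exactly. Each twin cancels its original. Therefore
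\begin{equation}\label{eq:central}
N_{\theta^*}(x)=N_{\rm pub}(x')+\Phi_\omega(x''),
\end{equation}
where $N_{\rm pub}$ is the sum of the outputs of the detector neurons and the switch.

\medskip\noindent\textbf{Other inputs.}
Let $x'$ be neither central nor exceptional. We show that the outputs of the key neurons and their twins do not depend on $\omega$. Then neither does the label. It suffices to show that either $\psi=s_1^+$, or $|\ell|\ge5$ for all those neurons.

Suppose first that $x'\in\Omega$. If $s_1^+=1$, then $x_1\ge\frac12$. The preactivation of the switch is then at least $0-21+30$, so $\psi=1$. If $s_1^+=-1$, then $x_1\le\frac32$. Since $x'$ is not central, $s_1^--s_1^++s_2^--s_2^+\le2$. The preactivation is then at most $2-3$, so $\psi=-1$.

Suppose now that $x'\notin\Omega$. Since $|x_3|\le n$, the number $X=\max(|x_1|,|x_2|)$ is at least $24n$, and $|\ip{\pi}{x'}|\le X/30$ for every neuron. If $X=|x_2|$, then $|\ell|\ge5$ for all neurons of type $e_2$. If $X=|x_1|$, then $s_1^-=s_1^+=\sgn x_1$, and the term $\ell$ of the switch has this sign too. Whatever the values $s_2^\pm\in[-1,1]$, the preactivation of the switch is at least $15$ for $x_1>0$ and at most $-3$ for $x_1<0$. Again $\psi=s_1^+$.

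\medskip\noindent\textbf{The reduction.}
Let the family consist of all networks above, and suppose that a learner as in the theorem exists. Given an oracle $\Phi:\{\pm1\}^n\to\{\pm1\}$, choose the perturbations and draw inputs from $P$. Label a central input by $N_{\rm pub}(x')+\Phi(x'')$. Label any other input by the network with key $(1,\dots,1)$. The networks are piecewise linear with rational weights and Lipschitz constant $2^{n^{O(1)}}$, so this takes polynomial time at the required precision. Run the learner to obtain $h$. Then draw ten fresh inputs from $P$ conditioned on $|x'|_\infty<\frac12$, an event of constant probability. Accept if
\[
|h(x)-N_{\rm pub}(x')-\Phi(x'')|<1
\]
holds for all ten.

Suppose that $\Phi=\Phi_\omega$. With probability at least $\frac9{10}-o(1)$ no training input is exceptional, and then all labels are those of the network with key $\omega$. By \eqref{eq:central} and the guarantee of the learner, we accept with probability at least $\frac23-\frac1{10}-o(1)$.

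Suppose that $\Phi$ is uniformly random. With probability $1-o(1)$, the ten points $x''$ are distinct and have not been queried before. Each test is passed by at most one of the two values of $\Phi(x'')$. So we accept with probability at most $2^{-10}+o(1)$. This contradicts the pseudorandomness of $\Phi_\omega$. \qed

\end{document}
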